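# The Price of Dynamic Programming for Robust Spectral Risk Under Correlation Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-stage robust models with moment information often assume stagewise independent returns, yet they are solved by a recursion in which the worst-case distribution may react to the past. This paper determines how conservative that recursion can be. We study the smallest factor $K$ by which volatilities must be multiplied so that independent returns are as costly as the recursion in every convex problem with bounded feasible sets. Fix the number $n$ of assets, a bounded risk spectrum, and a compact convex set of correlation matrices with a nonsingular member. If standardized returns are bounded by $R$, and the dynamics may be bilinear as in portfolio selection, the worst factor over all horizons satisfies $K^2\sim\gamma\log R$ as $R\to\infty$. If returns are unbounded and enter additively, then $K^2\sim(\gamma/2)\log T$ as the horizon $T$ grows. The constant $\gamma$ does not depend on the spectrum. It equals $n$ when correlations are completely unknown and has order $n/\log(n+1)$ when they are known. For expected costs and additive noise we also give bounds for all $n$ and $T$, which show that $K$ has order $\sqrt T$ when $T\le n/\log(n+1)$.

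## 1 Introduction

Since Scarf's work on the newsvendor problem [12], means and variances have been a standard description of an unknown distribution. For one period and a linear portfolio, the worst-case value of a spectral risk measure [1] is available in closed form [8]. Over several periods, the usual approach is to assume stagewise independence, write dynamic programming equations with a worst case at each stage, and solve them by a method such as stochastic dual dynamic programming [9]. Tsang, Sit and Wong [18] develop this approach for spectral risk measures under correlation uncertainty. They note that it also applies to inventory and operation planning problems.

These equations give nature more freedom than the independence assumption does. The supremum at each stage is taken after the state is known, so nature may use any martingale difference sequence with admissible conditional covariances. This enlarged set of distributions is called rectangular; see Shapiro [14]. In the frictionless model of [18], positive homogeneity lets nature use one distribution at all wealth levels. General convex problems have no such property. A modeler who believes in independence therefore needs to know how much risk the recursion adds.

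Xin and Goldberg [19] show that the independent and recursive formulations can differ in inventory models with moment constraints, and they give conditions for agreement. Robust linear-quadratic control admits exact solutions [17], because quadratic costs of linear policies depend only on two moments. Iancu, Petrik and Subramanian [5] compare nested and static risk measures under a known distribution. In probability, decoupling inequalities compare a martingale with a conditionally independent sequence [3], and they fail for general norms [4]. To our knowledge, neither the order of the gap between the two formulations nor its dependence on correlation uncertainty has been determined.

We measure the gap in units of volatility, so that it is unaffected by adding a constant to the cost. There are three main results.

1. We identify a constant $\gamma$ of the correlation set and construct a single distribution that dominates all admissible distributions of a given radius.
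2. We prove that $\gamma$ gives the exact asymptotic price of the recursion, both for bounded returns and for unbounded additive noise. The lower bound applies even when the independent distributions are tailored to the problem and vary with time.
3. For expected costs and additive noise, we bound the price at every horizon and dimension.

Two earlier ideas should be credited. In one dimension, Scarf's bound is the expected excess function of a scaled Student distribution with two degrees of freedom [2]. Our dominating distribution is a truncated multivariate counterpart. Our lower bounds use trees, as do the classical examples separating martingale inequalities from inequalities for independent sums [4, 10]. Their random labels are in the spirit of tree codes [13].

Section 2 formulates the problem and Sect. 3 constructs the dominating distribution. Section 4 contains the main theorem, Sect. 5 treats finite horizons, and Sect. 6 concludes. The proofs follow in the Supplementary Material.

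## 2 Multi-stage Problem Formulation

Write the return vector as $r_t=\mu+\sigma\xi_t$, where $\sigma$ is the diagonal matrix of volatilities. Let $\mathcal C$ be a compact convex set of $n\times n$ correlation matrices containing a positive definite matrix. The entrywise confidence bounds of [18] are an example. Put
$$\mathcal S=\{S\succeq0: S\preceq C\text{ for some }C\in\mathcal C\}.$$
Let $\mathcal P(K)$ be the set of distributions with mean zero and covariance in $K^2\mathcal S$. Let $\mathcal P_R$ consist of the members of $\mathcal P(1)$ supported in the Euclidean ball of radius $R$.

Fix a nonnegative nondecreasing spectrum $\phi$ on $[0,1)$ with integral one and $\Phi=\sup\phi<\infty$. We write $X\le_{cx}Y$ if $Eg(X)\le Eg(Y)$ for all convex $g$. A random variable $\zeta$ is called a *tilt* if $\zeta\le_{cx}\phi(U)$, where $U$ is uniform. The spectral risk measure has the representation [15]
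$$\rho(Z)=\int_0^1\phi(u)F_Z^{-1}(u)\,du=\max_{\zeta\text{ a tilt}}E[\zeta Z].\tag{1}$$
Tilts have mean one and lie in $[0,\Phi]$. The constant $1$ is a tilt, and so are conditional expectations, averages and mixtures of tilts. We use the convention $0\cdot\infty=0$.

**Definition 1** A *convex problem* consists of proper lower semicontinuous convex costs $f_0(x)$ and $f_t(x,z)$, and maps $A_t(x,\xi)$ that are affine in each argument separately, for $t=1,\dots,T$. All dimensions are finite. The domain of $f_0$ is bounded, and the sets $\{x:f_t(x,z)<\infty\}$ are uniformly bounded when $z$ ranges over a bounded set. The problem is *additive* if each $A_t$ is jointly affine.

Given sets $\mathcal A_t$ of distributions, put $\mathcal Q_{T+1}=0$ and
$$G_t(z)=\inf_x\{f_t(x,z)+\mathcal Q_{t+1}(x)\},\qquad 
\mathcal Q_t(x)=\sup_{P\in\mathcal A_t}\rho^P\big(G_t(A_t(x,\xi))\big).\tag{2}$$
The value of the problem is $\inf_x\{f_0(x)+\mathcal Q_1(x)\}$, possibly $+\infty$. By induction, using (1) and Fatou's lemma, $G_t$ and $\mathcal Q_t$ are convex, lower semicontinuous and never $-\infty$.

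The portfolio constraints of [18] correspond to $A_t(x,\xi)=(\mu+\sigma\xi)^{\mathsf T}x$, with $f_t$ finite only when $x\ge0$ and $\mathbf 1^{\mathsf T}x=z$. Inventory models with random demands and bounded orders are additive.

Write $V$ for the value when $\mathcal A_t=\mathcal P(1)$, write $V_R$ when $\mathcal A_t=\mathcal P_R$, and write $V(P_1,\dots,P_T)$ when $\mathcal A_t=\{P_t\}$. The stagewise independent benchmark is
$$I(K)=\sup\{V(P_1,\dots,P_T):P_1,\dots,P_T\in\mathcal P(K)\}.$$
Clearly $I(1)\le V$. Our subject is the reverse comparison.

**Definition 2** The *prices of dynamic programming* are
$$K(R)=\inf\{K: V_R\le I(K)\text{ for all convex problems of all horizons}\},$$
$$K_T=\inf\{K: V\le I(K)\text{ for all additive convex problems of horizon }T\}.$$

**Remark 1** Requiring the covariance to equal $K^2C$ for some $C\in\mathcal C$ changes neither $V$ nor $I(K)$. Indeed, adding independent centered noise can only increase the risk of a convex function.

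**Remark 2** In $I(K)$ the decision maker knows the distributions. One could instead require the policy to be chosen first. This can only increase the benchmark, and our lower-bound examples involve no decisions. All our theorems therefore hold for either benchmark.

We make one normalization, following Kiefer and Wolfowitz [6]. If $C_*$ maximizes the determinant on $\mathcal C$, first-order optimality gives $\operatorname{tr}(C_*^{-1}C)\le n$ for all $C\in\mathcal C$. After replacing $\xi$ by $C_*^{-1/2}\xi$, we have
$$I_n\in\mathcal S,\qquad \operatorname{tr}S\le n\quad\text{for all }S\in\mathcal S.\tag{3}$$
This changes radii by bounded factors and does not affect asymptotics in $\log R$. We use these coordinates from now on.

## 3 A Universal Scenario Distribution

Let $\mathcal G$ be the class of functions
$$g(x)=\max\{0,\ \alpha_1\cdot x-b_1,\dots,\alpha_j\cdot x-b_j\},\qquad b_1,\dots,b_j>0.$$
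For $g\in\mathcal G$ define
$$\psi(g)=\sup\Big\{\int g\,d\nu:\ \nu\ge0,\ \int xx^{\mathsf T}d\nu\in\mathcal S\Big\},\qquad 
\hat g(x)=\int_0^\infty g(rx)\,\frac{dr}{r^3}.$$
The measure $\nu$ need not have mass one; it describes the intensity of rare shocks. Thus $\psi(g)$ is the largest payoff from shocks chosen with knowledge of $g$. The function $\hat g$ is the payoff when variance is spread evenly over all logarithmic shock sizes. It is continuous and positively homogeneous of degree two.

**Definition 3** The constant $\gamma=\gamma(\mathcal C)$ is the infimum of all $k$ for which some random vector $Z$ satisfies $EZZ^{\mathsf T}\in k\mathcal S$ and $E\hat g(Z)\ge\psi(g)$ for every $g\in\mathcal G$.

**Theorem 1** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) For every $\mathcal C$, $\ cn/\log(n+1)\le\gamma\le n$.*

*(b) If $\mathcal C$ is the set of all correlation matrices, then $\gamma=n$. In particular, $\gamma=1$ when $n=1$.*

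*(c) If every member of $\mathcal C$ is at most $\sqrt n\,C_*$ in the semidefinite order, then $\gamma\le Cn/\log(n+1)$. This includes the case of a known correlation matrix.*

The next lemma turns Definition 3 into a probability distribution.

**Lemma 1** *In each of the following cases there is a bounded random vector $Y_R$, with distribution in $\mathcal P(K)$, such that $X\le_{cx}Y_R$ for every $X$ with distribution in $\mathcal P_R$:*

*(a) $k>\gamma$ is fixed, $R$ is large, and $K^2=k\log R+O(1)$;*

*(b) $R\ge\sqrt n$ and $K^2=Cn\log(2R/\sqrt n)$, where $C$ is an absolute constant.*

## 4 Comparison with Stagewise Independent Models

### 4.1 Simulation of Scenario Trees

No distribution with finite variance dominates all of $\mathcal P(1)$. Unbounded returns therefore need a separate argument, which starts from finite trees.

A *weighted tree* $\tau$ is a finite rooted tree of depth $T$. Each nonterminal node carries a probability vector $p$ on its children and a tilt $\zeta$ under $p$. Each child carries a noise value, and the distribution of these values under $p$ belongs to $\mathcal P(1)$. Different children may carry the same value.

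Let $(\omega_t)$ be the walk from the root with transition probabilities $\zeta p$, and let $\xi_t$ be the noise at $\omega_t$. Let $W(\tau)$ be the smallest expected total cost along this walk when $x_t$ is a function of $\omega_t$.

**Lemma 2** *For every convex problem, $V\le\sup_\tau W(\tau)$.*

**Definition 4** A process $D_t=D(\omega_t)$ is *$K$-simulable* if there are boundedly supported $P_1,\dots,P_T\in\mathcal P(K)$ and random vectors $\eta_1,\dots,\eta_T$, coupled with the walk, such that:

(i) the distribution of $(\eta_1,\dots,\eta_t)$ given $\omega_T$ depends only on $\omega_t$;

(ii) $E[\eta_t\mid\omega_T]=D_t$;

(iii) the distribution of $\eta_t$ given $\eta_1,\dots,\eta_{t-1}$ has a density with respect to $P_t$ that is a tilt.

Since averages of tilts are tilts, it is enough to check (iii) conditionally on more information.

**Lemma 3** *If the problem is additive and the noise of $\tau$ is $K$-simulable, then $W(\tau)\le I(K)$.*

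**Lemma 4** *(a) Let finitely many processes $D^i$ be $K_i$-simulable, and let $\lambda_i>0$ sum to one. Then $\sum_iD^i$ is $K$-simulable with $K^2=\sum_iK_i^2/\lambda_i^2$.*

*(b) Let $E[D_t\mid\omega_{t-1}]=0$. Suppose that $\pi_t=\pi(\omega_t)\in[0,1]$ is positive exactly when $D_t\ne0$, and that, with $0/0=0$,*
$$E[\pi_t\mid\omega_{t-1}]\le\frac1{2T},\qquad E[D_tD_t^{\mathsf T}/\pi_t\mid\omega_{t-1}]\in b\mathcal S.$$
*Then $D$ is $\sqrt{8b}$-simulable.*

Part (b) implies that, for fixed $n$ and $\phi$, all shocks larger than $\sqrt{nT}$ together cost only a bounded amount of variance.

### 4.2 Sharp Asymptotics

Any convex function $F(\xi_1,\dots,\xi_T)$ with finite values defines an additive problem without decisions: the state stores the past noise and $F$ is paid at the end.

**Lemma 5** *Let $0<k<\gamma$. For all sufficiently large $T$ there is a maximum $F$ of finitely many affine functions for which*
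$$V_{\sqrt T}>I\Big(\sqrt{(k/2)\log T}\Big).$$

In the construction, the shock size that is rewarded at a given date is determined by earlier and larger shocks. Independent distributions cannot know that size unless they give up the reward from those earlier shocks.

**Theorem 2** *Fix $n$, $\mathcal C$ and a bounded spectrum $\phi$. Then*
$$\lim_{R\to\infty}\frac{K(R)^2}{\log R}=\gamma,\qquad \lim_{T\to\infty}\frac{K_T^2}{\log T}=\frac\gamma2.$$
*Moreover, if $P$ is the distribution of $Y_R$ in Lemma 1, then $V_R\le V(P,\dots,P)$ for every convex problem.*

**Remark 3** The last statement bounds the robust recursion by an ordinary risk-averse problem with independent, identically distributed returns. The distribution does not depend on the costs, the horizon or the spectrum. By the first limit, tailoring the distributions to the problem cannot improve the leading constant in the worst case.

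**Remark 4** For unbounded noise, convexity in each period separately does not give a logarithmic price. Take $n=1$, $\rho=E$, and distinct powers $a_s\ge1$ of ten, indexed by $s\in\{\pm1\}^{T-1}$. Put $g_s(x)=4a_s(x-a_s)_+$, so that $\sum_sg_s(x)\le2x^2$, and consider
$$F(\xi)=\sum_s g_s(\xi_T)\prod_{t<T}|1+K^{-2}s_t\xi_t|.$$
Independent distributions in $\mathcal P(K)$ give $EF\le2K^2(1+K^{-2})^{(T-1)/2}$. An adaptive nature can first draw fair signs $s$, and then the standardized two-point variable with upper value $2a_s$. This gives $EF\ge\frac12(1+K^{-2})^{T-1}$, which is larger when $K^2=T/(3\log T)$ and $T$ is large.

## 5 Bounds for Finite Horizons

Theorem 2 fixes the dimension. The next result allows the number of assets to be comparable with the horizon, or larger.

**Theorem 3** *Let $\rho$ be the expectation. There are absolute constants $c,C>0$ such that, for all $n$, $T$ and $\mathcal C$,*
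$$c\min\Big\{T,\frac n{\log(n+1)}\Big\}\le K_T^2\le C\min\{T,\ n\log(T+1)\}.$$

**Remark 5** Path dependence matters for these lower bounds. Suppose that $\rho=E$, that the only decision is $x_0$, and that the cost is a convex function of $x_0$ and $\sum_t\xi_t$. Then $V\le I(\sqrt2)$.

To see this, take a tree from Lemma 2 and independent copies $X_t$ of $T^{-1/2}\sum_s\xi_s$. Put $w_t=\sqrt{2T-1}\,U_t^{T-1}$ with independent uniform $U_t$. Then $Ew_t^2=1$ and $E\max_tw_t=T/\sqrt{2T-1}$. Let $J$ be the maximizing index and set $\eta_t=\sqrt{2-1/T}\,w_tX_t$. We obtain $E[\sum_t\eta_t\mid X_J]=\sqrt T X_J$, and Jensen's inequality applies.

## 6 Conclusion

For convex problems with moment information and a bounded spectrum, dynamic programming can overstate the risk of stagewise independent returns as much as an unbounded increase in volatility would. In fixed dimension, the exact variance factor is asymptotically $\gamma\log R$ for bounded returns and $(\gamma/2)\log T$ for unbounded additive noise. Complete ignorance of correlations raises $\gamma$ by a factor of order $\log(n+1)$ relative to known correlations.

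These are worst-case results over classes of problems. The extremal payoffs have many affine pieces, and Remark 5 shows that structured problems can have a much smaller price. We have not determined the price for a fixed state dimension, nor closed the logarithmic gaps in Theorem 3.

## Supplementary Material

We use Strassen's theorem [16]: if integrable vectors satisfy $X\le_{cx}Y$, they can be coupled so that $E[Y\mid X]=X$. Throughout, $\varepsilon$ is uniform on $\{\pm1\}^n$ and $\Gamma$ is a standard Gaussian vector.

### A Proofs for Section 3

**Proof of Theorem 1.** For $b>0$ we have
$$\int_0^\infty(rs-b)_+\,r^{-3}dr=\frac{s_+^2}{2b},\qquad (s-b)_+\le \frac{s_+^2}{4b}.$$
Given $g\in\mathcal G$, put $v_i=\alpha_i/\sqrt{b_i}$ and $N(x)=\max_i(v_i\cdot x)_+$. Then
$$g\le N^2/4,\qquad \hat g\ge N^2/2.\tag{4}$$

(a) Let $L=\max_i|v_i|$. By (3) and (4), $\psi(g)\le nL^2/4$ and $E\hat g(\Gamma)\ge L^2/4$. Hence $Z=\sqrt n\,\Gamma$ shows that $\gamma\le n$.

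For the lower bound, take an orthonormal basis $(o_i)$ and $g(x)=(2\max_io_i\cdot x-1)_+$. The measure $\sum_i\delta_{o_i}$ gives $\psi(g)\ge n$. The average of $\hat g(x)$ over a uniformly random basis is $2M_n|x|^2/n$, where $M_n=E(\max_i\Gamma_i)_+^2\le C\log(n+1)$. Any $Z$ in Definition 3 has $E|Z|^2\le kn$. Therefore $n\le2M_nk$.

(b) Here $C_*=I_n$. For $s\in\{\pm1\}^n$ take $g_s(x)=(2s\cdot x-n)_+$. Since $ss^{\mathsf T}$ is a correlation matrix, $\delta_s$ gives $\psi(g_s)\ge n$. The average of $\hat g_s(x)$ over $s$ is $|x|^2/n$. Thus $n\le E|Z|^2/n\le k$.

(c) Assume $n\ge2$ and $g\not\equiv0$, and scale $g$ so that $EN(\Gamma)^2=1$. Then $|v_i|^2\le2$ and $E\max_iv_i\cdot\Gamma\le1$. By Sudakov's inequality [7], a set with this last property is covered by at most $e^{C/s^2}$ balls of radius $s$ centered in the set. Consequently
$$N(x)^2\le2s^2|x|^2+2\sum_{\text{centers }v}(v\cdot x)^2.$$
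Every $S\in\mathcal S$ satisfies $S\preceq\sqrt nI_n$, so $4\psi(g)\le2s^2n+4\sqrt n\,e^{C/s^2}$. Taking $s^2=4C/\log n$ gives $\psi(g)\le C'n/\log n$. Since $E\hat g(\Gamma)\ge1/2$, a multiple of $\Gamma$ proves the claim. ∎

**Proof of Lemma 1.** It suffices to test maxima $g$ of finitely many affine functions. Both vectors will be centered, so we may subtract a piece active at the origin. Thus $g=\max\{0,\alpha_i\cdot x-b_i\}$ with $b_i\ge0$.

Put $M(r)=\max_{|x|\le r}g(x)$. If $\alpha$ is a subgradient at a maximizer, then $g(x)\ge M(r)$ whenever $\alpha\cdot x\ge r|\alpha|$. The Paley–Zygmund inequality gives $P(\alpha\cdot\varepsilon\ge|\alpha|/2)\ge3/32$. Hence $M(r)\le11Eg(2r\varepsilon)$. Since $g(\lambda x)\ge\lambda g(x)$ for $\lambda\ge1$,
$$M(r)\le p\,Eg(22r\varepsilon/p)\qquad(0<p\le1).\tag{5}$$

(a) Choose $Z$ as in Definition 3. Define a measure on the unit sphere by $\varsigma(E')=E[|Z|^2;\,Z/|Z|\in E']$, and let $s$ be its mass. Let $\Pi$ be the image of $r^{-3}dr\,\varsigma(du)$ under $(r,u)\mapsto ru$. Then $\int g_1\,d\Pi\ge\psi(g_1)$ for every $g_1\in\mathcal G$. Fix $r_0\ge1$ with $\Pi(|x|>r_0)\le1/4$.

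Delete the nonzero pieces of $g$ that are active nowhere in the ball of radius $R$. This preserves $g(X)$ and can only lower $g$ elsewhere. Each remaining piece is nonnegative somewhere in that ball, so $R|\alpha_i|\le M(2R)$. Hence $g(x)\le|x|M(2R)/R$.

For $\delta>M(r_0)$, the function $g_1=(g-\delta)_+$ belongs to $\mathcal G$ and vanishes on $|x|\le r_0$. Also $Eg(X)\le\delta+\psi(g_1)$. Letting $\delta\downarrow M(r_0)$ gives
$$Eg(X)\le M(r_0)+\int_{r_0<|x|\le R}g\,d\Pi+\frac{sM(2R)}{R^2}.$$
By (5), the right side is at most the integral of $g$ against
$$\tfrac14\operatorname{law}(88r_0\varepsilon)+\Pi|_{r_0<|x|\le R}+\frac s{R^2}\operatorname{law}(44R\varepsilon).$$
For large $R$ this measure has mass at most $3/4$, and its first moment is bounded uniformly in $R$. Place the remaining mass at the point that makes the mean zero. The resulting distribution has covariance at most $(\log R)EZZ^{\mathsf T}+O(1)I_n$. By (3) and convexity, it lies in $(k\log R+O(1))\mathcal S$.

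(b) Let $J=\lceil\log_2(R/\sqrt n)\rceil$. Since $E|X|^2\le n$, Markov's inequality and (5) give
$$Eg(X)\le\sum_{j=0}^J4^{1-j}M(2^j\sqrt n)\le\sum_{j=0}^J\frac{4^{1-j}}8\,Eg(176\cdot2^j\sqrt n\,\varepsilon).$$
The weights sum to at most $2/3$. Put the remaining mass at zero. The mixture is centered and has covariance $Cn(J+1)I_n$. ∎

### B Proofs for Section 4.1

**Proof of Lemma 2.** For a weighted tree covering periods $t,\dots,T$, let $W_t^\tau(x)$ be the optimal expected cost starting from $x$. These functions are convex and lower semicontinuous. Their family is closed under convex combinations: merge the roots, keep the children distinct, and mix the probability vectors.

We show by backward induction that $\mathcal Q_t\le\sup_\tau W_t^\tau$. For fixed $z$, the feasible decisions lie in a compact convex set. The induction hypothesis and the minimax theorem give
$$G_t(z)\le\sup_\tau\inf_x\{f_t(x,z)+W_{t+1}^\tau(x)\}.\tag{6}$$
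Infinite values cause no difficulty. If the supremum of the functions exceeds a given level on the compact set, then so does the maximum of finitely many of their affine minorants, and the minimax theorem applies to those.

Fix $x$ and $v<\mathcal Q_t(x)$. By (1) and monotone convergence, there are a polyhedral minorant $g$ of $G_t(A_t(x,\cdot))$, an admissible $\xi$, and a tilt $\zeta$ with $E[\zeta g(\xi)]>v$. Replace $\xi$ and $\zeta$ by their conditional expectations on a sufficiently fine finite partition. Both remain admissible, and the inequality persists by $L^2$ convergence.

Use the parts of the partition as children of a root, and attach nearly optimal subtrees from (6). This gives $W_t^\tau(x)>v$. The same minimax argument for $x_0$ completes the proof. ∎

**Proof of Lemma 3.** Take $P_t$ and $\eta_t$ from Definition 4, and assume that $V(P_1,\dots,P_T)$ is finite. Minimizers in its recursion exist by compactness and can be chosen measurably [11, Theorem 14.37]. Run this policy on $\eta$.

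By (1) and (iii), applied stage by stage, its expected total cost is at most $V(P_1,\dots,P_T)$. The noise is bounded, so the decisions are bounded. By (i), $\bar x_t=E[x_t\mid\omega_T]$ depends only on $\omega_t$.

In an additive problem the total cost is jointly convex in decisions and noise. By Jensen's inequality and (ii), the policy $\bar x$ has no larger expected cost on the tree. ∎

**Proof of Lemma 4.** (a) Choose an independent index $i$ with probability $\lambda_i$. Generate $\eta^i$ by the simulation of $D^i$. For $j\ne i$, draw $\eta^j$ independently from its untilted product distribution. Set $\eta=\sum_j\eta^j/\lambda_j$.

Conditions (i) and (ii) are immediate. Given the index and the pasts of all components, the next tuple has a tilt density with respect to the product of the component distributions. Its weighted sum therefore satisfies (iii), with covariance in $(\sum_jK_j^2/\lambda_j^2)\mathcal S$.

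(b) Given the walk, mark each date $t$ independently with probability $\pi_t$. Choose an independent integer $N\ge1$ with $P(N=j)=2^{-j}$. Put $S_t=2^ND_t/\pi_t$ if $t$ is the $N$th marked date, and $S_t=0$ otherwise. Then $E[S_t\mid\omega_T]=D_t$, so $ES_t=0$.

If $m_t$ counts the marks before $t$, then $E2^{m_t}\le(1+1/(2T))^T\le2$. Consequently
$$ES_tS_t^{\mathsf T}=E\big[2^{m_t+1}D_tD_t^{\mathsf T}/\pi_t\big]\in4b\mathcal S.$$

Let $H_t=\{S_1=\dots=S_{t-1}=0\}$. This event has probability at least $1/2$, and $S_t$ vanishes outside it. The distribution $P_t$ of $S_t$ given $H_t$ is therefore centered and finitely supported, with covariance in $8b\mathcal S$.

Set $\eta_t=S_t$ on $H_t$, and otherwise draw $\eta_t$ afresh from $P_t$. Since $H_t=\{\eta_1=\dots=\eta_{t-1}=0\}$, the distribution of $\eta_t$ given its own past is always $P_t$. This is (iii). The construction uses no future information and the fresh draws are centered, which gives (i) and (ii). ∎

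### C Proof of Lemma 5

Choose $k'\in(k,\gamma)$ and define $\theta\in(0,1/3)$ by $k=(1-3\theta)k'$. Constants in this proof may depend on everything except $T$ and the distributions $P_t$.

**Step 1: finitely many payoffs.** The measures $\varsigma$ on the unit sphere with second moment in $k'\mathcal S$ form a weakly compact convex set. Since $k'<\gamma$, each of them satisfies $\int\hat g\,d\varsigma<\int g\,d\nu$ for some $g\in\mathcal G$ and some $\nu$ with second moment in $\mathcal S$.

By compactness, finitely many pairs $(g,\nu)$ suffice. By the minimax theorem, one convex combination of their inequalities holds for all $\varsigma$. Absorbing the weights into the functions and normalizing, we obtain pairs $(g_i,\nu_i)$, $i\le m$, with
$$\frac1m\sum_i\int g_i\,d\nu_i=1,\qquad \frac1m\sum_iE\hat g_i(Z)\le\frac1{k'}\quad\text{whenever }EZZ^{\mathsf T}\in\mathcal S.\tag{7}$$
We may take $\nu_i$ finitely supported in $\{g_i>0\}$. Indeed, partition that set according to the active piece, and move the mass of each part to its barycenter. This preserves the integral and decreases the second moment.

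For a scale $a$, put $g_i^a(x)=a^2g_i(x/a)$. Then
$$0\le g_i^a(x)\le C\min\{a|x|,|x|^2\}.\tag{8}$$

**Step 2: construction of $F$.** Put
$$\Lambda=\tfrac12\log T,\quad K^2=k\Lambda,\quad B=\lceil\Lambda^{2/3}\rceil,\quad w=\frac\Lambda{B+2},\quad \ell=\lfloor T/B\rfloor .$$
Note that $e^{-\sqrt w}$ tends to zero faster than any power of $1/\Lambda$.

Divide the first $B\ell$ dates into $B$ consecutive *blocks* of length $\ell$. For $\beta=1,\dots,B$, let *band* $\beta$ consist of the scales
$$a=\exp(\beta w+j/\Lambda),\qquad 0\le j<J:=\lfloor(w-\sqrt w)\Lambda\rfloor.$$
These scales are at most $a_\beta:=\exp((\beta+1)w-\sqrt w)$, and $a_B^2\le Te^{-2w}$.

A *cell* is a pair $(\beta,p)$ consisting of a band and a block. The cells with a common value of $\beta+p$ form a *chain*, ordered by time. There are $2B-1$ chains, and scales decrease along each chain.

A *record* for cell $(\beta,p)$ is a set of at most $\ell e^{-2\beta w}$ dates in block $p$, each accompanied by the index of an affine piece. We repeat pieces if necessary so that all $g_i$ have equally many. A *history* for a cell is a sequence of records for all earlier cells in its chain. The logarithm of the number of histories is at most $H_\beta:=C\Lambda^2\ell e^{-2(\beta+1)w}$. Thus
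$$a_\beta^2(H_\beta+\log T)\le C\Lambda^2\ell e^{-2\sqrt w}.\tag{9}$$

For every cell and every history, draw an independent *pattern* as follows. Each date of the block is independently *active* with probability $\theta/B$. An active date receives a uniform index $i\le m$, a uniform scale $a(t)$ from the band, and the function $g_i^{a(t)}$. Other dates receive the zero function.

Put $c_0=2\Phi\max_i\nu_i(\mathbb R^n)$. A record is *admissible* for a history if all its dates are active in the corresponding pattern and
$$\sum_{t\text{ in the record}}a(t)^2\le c_0\ell/B.\tag{10}$$
For large $T$, condition (10) implies the size restriction on records. The *payoff* of the record at $(x_1,\dots,x_T)$ is the sum, over its dates, of the indicated pieces of the assigned functions at $x_t$.

For each chain, maximize the total payoff over sequences in which every record is admissible for the preceding history. Let $F$ be the sum of these maxima. It is a maximum of finitely many affine functions, and $F\ge0$ because empty records are allowed.

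**Step 3: an adaptive nature.** At the start of a block, nature has records for the earlier cells, so it knows the $B$ current patterns. At a date where exactly one pattern is active, with function $g_i^a$, it draws $X=av$ with probability $\nu_i(\{v\})/a^2$, and $X=0$ otherwise. It sets $\xi_t=X-EX$. At other dates it sets $\xi_t=0$. For large $T$, these distributions belong to $\mathcal P_{\sqrt T}$.

Nature uses the tilt obtained by aligning $\{X\ne0\}$ with the largest values of $U$ and averaging $\phi(U)$ over this event and its complement. On a jump the tilt equals $\Phi-o(1)$.

It records each jump in the active cell, together with a piece that is maximal at $v$. If (10) fails at the end of the block, it uses the empty record instead. Since $|EX|\le C/a$, a recorded jump pays $a^2g_i(v)-O(1)$.

Average over both the patterns and the tilted noise. The patterns encountered in each block are independent of everything used before. Hence the contributions of different dates, before any record is discarded, are independent.

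Exactly one pattern is active at a date with probability at least $\theta(1-\theta)$. By (7), the expected total payoff is at least $(\Phi\theta(1-\theta)-o(1))T$. The expected left side of (10) is at most half its right side. In both sums, each term has variance at most $Ca_B^2\le CTe^{-2w}$.

By Chebyshev's inequality, with probability $1-o(1)$ no record is discarded and the payoff is within $o(T)$ of its mean. Since $F\ge0$, it follows from (1) and (2) that, for a set of pattern realizations of probability $1-o(1)$,
$$V_{\sqrt T}\ge(\Phi\theta(1-\theta)-o(1))T.\tag{11}$$

**Step 4: independent distributions can target few histories.** Let $P_1,\dots,P_T\in\mathcal P(K)$. For a cell $c$ and a history $h$, let $m_c(h)$ be the sum over the block of the $P_t$-integrals of the assigned functions. Let $\bar m_c$ be the mean of this sum for a fresh pattern.

The map $r\mapsto g_i(rx)$ is nondecreasing on $r\ge0$, and the logarithms of our scales are at least $1/\Lambda$ apart. Comparing a sum with an integral gives
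$$\sum_{\text{all scales }a}g_i^a(x)\le\Lambda e^{2/\Lambda}\hat g_i(x).$$
Each pair $(i,a)$ has probability $\theta/(BmJ)$ in its band, and $BJ\sim\Lambda^2$. Therefore (7) yields
$$\sum_c\bar m_c\le(1+o(1))\frac{\theta TK^2}{k'\Lambda}=(1+o(1))\,\theta(1-3\theta)T.\tag{12}$$

Call $h$ *exceptional* if $m_c(h)>\bar m_c+2\ell/\Lambda$. With probability $1-o(1)$, the patterns have both of the following properties:

(A) every pattern has at most $\ell/B$ active dates;

(B) for every choice of $P_1,\dots,P_T\in\mathcal P(K)$, every cell has at most $T$ exceptional histories.

Property (A) follows from Hoeffding's inequality and a union bound, since $H_\beta=o(\ell/\Lambda^4)$.

For (B), the numbers $\int g_i^a\,dP_t$ lie in $[0,C\Lambda]$ by (8). Round them down to multiples of $1/\Lambda$. For each cell this gives at most $\exp(\ell\Lambda^3)$ possible tables. For an exceptional history, the rounded sum exceeds its mean by at least $\ell/\Lambda$. For a fixed table and history, Hoeffding's inequality bounds the probability of this by $\exp(-c_1\ell/\Lambda^4)$, with $c_1>0$.

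Patterns of different histories are independent. The probability that (B) fails in a given cell is thus at most
$$\exp\big(\ell\Lambda^3+T(H_\beta-c_1\ell/\Lambda^4)\big)=o(B^{-2}).$$
Fix patterns satisfying (A), (B) and (11).

**Step 5: the independent value.** Fix $P_t\in\mathcal P(K)$. Using a maximizing tilt at each stage, write $V(P_1,\dots,P_T)=EF(\eta)$. The conditional distribution of $\eta_t$ has density at most $\Phi$ with respect to $P_t$.

Let $\mathcal Y$ be a finite family of sequences $(y_t)$ of deterministic functions with values in $[0,M]$. Then
$$E\max_{y\in\mathcal Y}\Big(\sum_ty_t(\eta_t)-(1+\theta)\Phi\sum_t\int y_t\,dP_t\Big)_+\le\frac M\theta\log(1+|\mathcal Y|).\tag{13}$$
Indeed, $e^{\theta y/M}\le1+\theta(1+\theta)y/M$ on $[0,M]$. By successive conditioning, the exponential of $\theta/M$ times each difference in (13) has mean at most one. Summing these exponentials and applying Jensen's inequality proves (13).

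Consider a cell $c$ in band $\beta$. By (8), dates with $|\eta_t|>\Lambda^3a_\beta$ contribute at most $Ca_\beta\sum_t|\eta_t|\mathbf 1\{|\eta_t|>\Lambda^3a_\beta\}$ to any payoff. This bound has expectation $O(\ell/\Lambda^2)$.

For the other dates, apply (13) to three families, each multiplied by $\mathbf 1\{|x|\le\Lambda^3a_\beta\}$:

1. the functions assigned by each history;
2. the function $|x|^2$ at the active dates of each history, and zero elsewhere;
3. the function $|x|^2$ at the dates of a record, and zero elsewhere, for each record of $c$ that occurs in an exceptional history of a later cell in the chain.

By (B), the third family has at most $BT$ members. We may take $M=C\Lambda^6a_\beta^2$, so (9) makes the right side of (13) equal to $o(\ell/\Lambda^2)$.

We obtain a random error $\mathcal E_c\ge0$ with $E\mathcal E_c=O(\ell/\Lambda^2)$. Simultaneously for all histories and admissible records, the payoff minus $\mathcal E_c$ is at most
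$$
\begin{cases}
(1+\theta)\Phi(\bar m_c+2\ell/\Lambda)&\text{if the history is not exceptional},\\
C\sqrt\Lambda\,\ell/B&\text{in every case},\\
C\Lambda\ell e^{-2w}&\text{if the record occurs in a later exceptional history}.
\end{cases}
$$
The second bound uses $a|x|\le\sqrt\Lambda a^2+|x|^2/\sqrt\Lambda$, together with (8), (10) and (A). The third uses (8) and the fact that a record has at most $\ell e^{-2w}$ dates.

Take any admissible sequence of records in a chain. Apply the second bound to the last cell with an exceptional history, the third bound to all cells before it, and the first bound to all cells after it. If there is no exceptional history, use the first bound throughout. Summing over chains and using (12) gives
$$EF(\eta)\le(1+\theta)\Phi\sum_c\bar m_c+O\Big(\frac{BT}\Lambda+\frac{\sqrt\Lambda\,T}B\Big)\le\big(\Phi\theta(1+\theta)(1-3\theta)+o(1)\big)T.$$
This holds uniformly in the $P_t$. Since $(1+\theta)(1-3\theta)<1-\theta$, comparison with (11) proves the lemma. ∎

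### D Proof of Theorem 2

Lemma 5 gives the lower limit for $K_T$, since $V\ge V_{\sqrt T}$. With $T=\lfloor R^2\rfloor$, it also gives the lower limit for $K(R)$.

If $X\le_{cx}Y_R$, Strassen's coupling and (1) give $\rho(g(X))\le\rho(g(Y_R))$ for each lower semicontinuous convex $g$. The function $G_t(A_t(x,\cdot))$ is of this kind. Backward induction therefore gives $V_R\le V(P,\dots,P)$, where $P$ is the distribution of $Y_R$. Lemma 1(a) now gives the upper limit for $K(R)$.

For $K_T$, fix a weighted tree and put $R=\sqrt{nT}$. At each node, write $E_p$ for expectation under its untilted probabilities. Decompose $\xi_t=X_t+d_t+D_t$, where
$$X_t=\xi_t\mathbf 1\{|\xi_t|\le R\}-E_p\big[\xi_t\mathbf 1\{|\xi_t|\le R\}\big],\qquad d_t=E[\xi_t-X_t\mid\omega_{t-1}].$$
Under $p$, the distribution of $X_t$ belongs to $\mathcal P_{2R}$. Also $E_p|\xi_t-X_t|\le2n/R$ and $E_p|\xi_t-X_t|^2\le n$. We simulate the three terms separately.

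*The bounded term.* At each node use Strassen's kernel from $X_t$, under $p$, to $Y_{2R}$. Generate $\eta_t$ from this kernel with fresh randomness. Conditions (i) and (ii) hold. Under the walk, the conditional density of $\eta_t$ is $E_p[\zeta\mid\eta_t]$, which is a tilt. Thus, for any $k>\gamma$, the process $X$ is simulable with squared factor $(k/2)\log T+O(1)$.

*The centered remainder.* Put $a=4\Phi n/R$. The conditional mean of $D_t$ is zero, that of $|D_t|$ is at most $a$, and that of $|D_t|^2$ is at most $\Phi n$. Take $\pi_t=\min\{1,|D_t|/(2aT)\}$. Its conditional mean is at most $1/(2T)$, and
$$E[|D_t|^2/\pi_t\mid\omega_{t-1}]\le\Phi n+2a^2T\le33\Phi^2n.$$
By (3) and Lemma 4(b), $D$ is simulable with squared factor $264\Phi^2n$.

*The drift.* If $\rho=E$, then $d_t=0$. Otherwise $\delta=\int_{1/2}^1\phi-\int_0^{1/2}\phi$ is positive. The variable equal to $1\pm\delta$ with equal probabilities is a tilt. Hence so is every variable with mean one and values in $[1-\delta,1+\delta]$.

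For large $T$ we have $\|d_t\|_1\le2\Phi n/\sqrt T\le\delta$. Draw $\eta_t$ with density $1+d_t\cdot\varepsilon$ relative to the distribution of $\varepsilon$. Its mean is $d_t$, so $d$ is $1$-simulable.

Combine the three simulations by Lemma 4(a), giving the first weight $\lambda\in(0,1)$. Lemmas 2 and 3 yield
$$K_T^2\le\frac{k\log T}{2\lambda^2}+O(1).$$
Divide by $\log T$, let $T\to\infty$, and then let $\lambda\uparrow1$ and $k\downarrow\gamma$. ∎

### E Proof of Theorem 3

*Upper bounds.* Apply Lemma 4(b) to the whole noise with $\pi_t=\mathbf 1\{\xi_t\ne0\}/(2T)$. With Lemmas 2 and 3, this gives $K_T^2\le16T$. The proof in Section D, using Lemma 1(b) and $d=0$, gives $K_T^2\le Cn\log(T+1)$.

*Lower bound.* Take the $2n$-ary tree of depth $T$. At each node choose an independent uniformly random orthonormal basis. Label the outgoing edges by the basis vectors and their negatives, and write $u_e$ for the label of edge $e$. Define
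$$F(x)=\max_{\text{paths }(e_1,\dots,e_T)}\sum_tu_{e_t}\cdot x_t.$$
A uniform walk with $\xi_t=\sqrt n\,u_{e_t}$ has conditional mean zero and covariance $I_n$. Hence $V\ge\sqrt n\,T$.

For a rooted subtree $S$, let $S_t$ be its edges at depth $t$, and let $L_t(S)$ be the operator norm of $\sum_{e\in S_t}u_eu_e^{\mathsf T}$. We claim that the labels can be chosen so that every $S$ satisfies
$$\sum_t(L_t(S)-36)_+\le\lambda|S|,\qquad\lambda=\frac{16\log(96n)}n,\tag{14}$$
where $|S|$ counts edges.

The squared projection of a unit vector on $j$ vectors of a random basis is dominated in convex order by $\chi_j^2/n$. Each basis vector labels at most two edges up to sign. Thus, for a fixed unit vector $v$,
$$E\exp\Big(\frac n8\sum_{e\in S_t}(u_e\cdot v)^2\Big)\le2^{|S_t|/2}.$$
A $1/4$-net of the sphere with at most $9^n$ points determines the operator norm within a factor of two. Since $9<e^{36/16}$, we obtain
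$$E\exp\Big(\frac n{16}(L_t(S)-36)_+\Big)\le3^{|S_t|}.$$
Different depths are independent, and there are at most $(8n)^s$ rooted subtrees with $s$ edges. By Markov's inequality, (14) fails with probability at most $\sum_{s\ge1}4^{-s}<1$. Fix labels satisfying (14).

Now fix $x_t=|x_t|v_t$, with $v_t$ unit vectors, and put $c_e=(u_e\cdot v_t)^2$ for edges at depth $t$. We claim that there are numbers $0\le z_e\le c_e$ with
$$\sum_{e\text{ at depth }t}z_e\le36\ \text{ for each }t,\qquad \sum_{e\text{ in a path}}(c_e-z_e)\le\lambda T\ \text{ for each path}.\tag{15}$$
By the minimax theorem, it suffices to satisfy the second condition on average for each distribution of paths. Let $y_e$ be the probability of using $e$. At each depth, allocate the budget $36$ to edges in decreasing order of $y_e$.

Each set $S^s=\{e:y_e>s\}$ is a rooted subtree. By the greedy allocation and (14), $\sum_{e\in S^s}(c_e-z_e)\le\lambda|S^s|$. Integrating over $s>0$ gives
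$$\sum_ey_e(c_e-z_e)\le\lambda\sum_ey_e=\lambda T.$$
This proves (15).

Split $u_e\cdot x_t=p_e+q_e$ in the proportions $z_e$ and $c_e-z_e$. Then $p_e^2\le|x_t|^2z_e$ and $q_e^2\le|x_t|^2(c_e-z_e)$. Writing $|x|^2=\sum_t|x_t|^2$, the sum of $|q_e|$ along any path is at most $\sqrt{\lambda T}\,|x|$.

Let $s_t$ be independent fair signs. For a node $\omega$, let $R_\omega$ be the largest sum of $s_tp_e$ along a path from $\omega$ to a leaf. The square of a maximum is at most the sum of the squares. Moreover, the sign on an edge is independent of the maximum below it. Hence
$$ER_\omega^2\le\sum_{e=(\omega,\omega')}\big(p_e^2+ER_{\omega'}^2\big).$$
Iterating gives $ER_{\rm root}^2\le\sum_ep_e^2\le36|x|^2$. Therefore
$$EF(s_1x_1,\dots,s_Tx_T)\le(6+\sqrt{\lambda T})|x|.$$

Finally, let the $\eta_t$ be independent with distributions in $\mathcal P(K)$. Since $F$ is sublinear, symmetrization and (3) give
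$$EF(\eta)\le2EF(s_1\eta_1,\dots,s_T\eta_T)\le2(6+\sqrt{\lambda T})K\sqrt{nT}.$$
Comparison with $V\ge\sqrt n\,T$ yields $K_T\ge\sqrt T/(12+2\sqrt{\lambda T})$, which proves the lower bound. ∎
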